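# All Pairs Shortest Paths for All Flows: Output-Sensitive Algorithms, and a Subcubic Exact Oracle for Small Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Each edge of a directed graph has a cost and a capacity, and an unsplittable flow $f$ may use only edges of capacity at least $f$. The all pairs shortest paths for all flows problem asks for the Pareto optimal pairs of cost and flow between every two vertices. For $n$ vertices, arbitrary capacities and integer costs between $0$ and $c\le n^{O(1)}$, we give a randomized algorithm with expected time $(c^{2/3}n^2K^{1/3}+cn^{17/6})\,n^{o(1)}$, where $K$ is the size of the output. For constant $c$ this is truly subcubic whenever $K$ is.

The output can have cubic size even for unit costs. Nevertheless, in expected time $cn^{17/6+o(1)}$ we build an exact oracle which, if the costs are positive, reports a shortest path for any two vertices and any flow in $O(\log n)$ time plus constant time per edge. The algorithm and the oracle are correct with high probability.

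For non-negative real costs and $m\ge n$ edges, we use the recent subcubic min-plus product to obtain expected time $\tilde O(K\min\{n,mn^2/K\}^{1-\eta})$ for a constant $\eta>0$.

**Keywords and phrases** shortest paths for all flows, Pareto optimal paths, output-sensitive algorithm, distance oracle, min-plus product

## 1 Introduction

A reservation system is asked for the cheapest way to take a group of $f$ people from one station to another without splitting it. The two stations and the size of the group vary from request to request. We study how fast the answers to all such requests can be prepared.

Let $G=(V,E)$ be a simple directed graph with $n$ vertices and $m$ edges. Every edge has a non-negative cost and a positive real capacity, and there are $t$ different capacities. A path of total cost $d$ and smallest capacity $f$ gives the *df*-pair $(d,f)$. This pair is Pareto optimal if no path with the same ends gives a different pair $(d',f')$ with $d'\le d$ and $f'\ge f$.

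Given a set $W$ of ordered pairs of distinct vertices, we want the Pareto optimal *df*-pairs of every member of $W$. The output size $K$ is $|W|$ plus the number of these *df*-pairs. The all pairs problem (APSP-AF) and the single source problem (SSSP-AF) are the two main choices of $W$. If the costs are integers at most $c$, then $K\le cn^3$.

▶ **Example 1.** Take a path $p_0,p_1,\dots,p_k$ and a vertex $z$. Add $k$ sources with edges to $p_0$, and $k$ destinations with edges from $z$. Give all these edges capacity $k$, and add an edge $(p_i,z)$ of capacity $i$ for $i=1,\dots,k$. With unit costs, each source and destination have the Pareto optimal pairs $(4,1),(5,2),\dots,(k+3,k)$. Thus $K=\Theta(n^3)$.

Takaoka [13] solved SSSP-AF in $O(\min\{t,cn\}m+cn^2)$ time, which is $O(cn^3)$ on dense graphs. He closed with two problems: to improve APSP-AF, and to solve SSSP-AF in subquartic time when costs are large or real. A label-setting method like his, run from every source, inspects up to $n$ edges for each *df*-pair.

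Shinn and Takaoka [12] introduced APSP-AF and solved it in $\tilde O(\sqrt t\,c^{(\omega+5)/4}n^{(\omega+9)/4})$ time, where $\omega\le 9/4$ [9] is the exponent of matrix multiplication. For unit costs this is subcubic when $t<n^{3/8}$. Running Zwick's algorithm [16] $t$ times is subcubic when $t<n^{1/2}$.

APSP-AF is the offline form of incremental all pairs shortest paths (see [7]). Hence the algorithm of Ausiello et al. [2] solves it in $\tilde O(cn^3)$ time for positive integer costs. To our knowledge this has remained the best exact bound for dense graphs with unrestricted capacities. Duan and Ren [6] obtained truly subcubic time for approximate distances. For real costs, inserting the edges one at a time takes $O(mn^2)$ time.

We write $\tilde O$ and $\hat O$ to hide polylogarithmic and $n^{o(1)}$ factors, respectively. We prove three results.

1. For costs in $\{0,\dots,c\}$ and any $W$, the problem is solved in $\hat O(c^{2/3}n^2K^{1/3}+cn^{17/6})$ time (Theorem 9). For constant $c$, the size of the output is therefore the only obstacle to truly subcubic time. In particular, every $t\le n^{1-\delta}$ with fixed $\delta>0$ is covered.
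2. For costs in $\{1,\dots,c\}$, an exact oracle of size $\tilde O(cn^{5/2})$ is built in $\hat O(cn^{17/6})$ time. It reports a shortest path of $k$ edges in $O(\log n+k)$ time (Theorem 11). On dense graphs with many capacities, all sources are thus prepared in less time than the bound of [13] for one source.
3. For non-negative real costs and $m\ge n$, APSP-AF is solved in $\tilde O(K\rho^{1-\eta})$ time, where $\rho=\min\{n,mn^2/K\}$ and $\eta>0$ is a constant (Theorem 14). The methods above give $\tilde O(K\rho)$.

Running times are expected values, and the first two results are correct with probability $1-O(n^{-3})$. We assume $1\le c\le n^{O(1)}$ and use a word RAM, except in Section 7, which uses a real RAM. We rely on two known theorems.

**(M1)** If $b\le\sqrt n$, an $n\times b$ matrix and a $b\times n$ matrix of $O(\log n)$-bit integers can be multiplied in $\hat O(n^2)$ time ([14]; see [3, Theorem 2.2]).

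**(M2)** For some constant $0<\varepsilon\le1$, the min-plus product of two real $n\times n$ matrices can be computed, without error, in $O(n^{3-\varepsilon})$ expected time ([1]; see [3, Theorem D.2]). This is used only in Section 7.

Several ideas come from earlier work. Chi, Duan, Xie and Zhang [4] compute monotone min-plus products by counting modulo a random prime and subtracting false hits, which they list in segments; see also [8]. Their matrices must be monotone along rows or columns. Ours have no such structure for any one flow, and we show that monotonicity in the flow can take its place. Our snapshots resemble the row balancing of Duan and Pettie [5]. The hubs are those of Zwick [16] and of Yuster and Zwick [15], and witnesses are isolated as by Seidel [11].

Section 2 represents distances by staircases. Section 3, the main technical part, evaluates a product of staircase matrices at selected points. Section 4 expresses all distances by $O(\log n)$ such products. Sections 5, 6 and 7 prove the three results, and Section 8 lists what remains open.

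## 2 Staircases and bisection

Let $f_1>\dots>f_t$ be the capacities. Let $G_\tau$ consist of the edges of capacity at least $f_\tau$, and let $G_0$ have no edges. We call $\tau$ the *time*. A flow $f$ can use exactly the edges of $G_\tau$, where $\tau$ is the number of capacities that are at least $f$.

Let $dist[u,v](\tau)$ be the distance from $u$ to $v$ in $G_\tau$. If it is finite, let $\ell_\tau(u,v)$ be the least number of edges on a shortest path.

▶ **Definition 2.** A *staircase* is a non-increasing function $F$ from $\{0,\dots,t\}$ to $[0,\infty]$. It *drops* at $\tau$ if $F(\tau)<F(\tau-1)$. A *step* is a maximal interval on which it is constant. The product of two matrices of staircases is
$$(A\otimes B)[u,v](\tau)=\min_x\{A[u,x](\tau)+B[x,v](\tau)\}.$$
An index $x$ that attains a finite minimum is a *witness*.

We store a staircase as the sorted list of its steps, so that a value is found in $O(\log n)$ time. The entries of a product are again staircases. The Pareto optimal pairs of $(u,v)$ are the pairs $(dist[u,v](\tau),f_\tau)$ such that $dist[u,v]$ drops at $\tau$.

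Algorithm 1 recovers a family of staircases from batches of evaluations. A triple $(F,l,r)$ is *open* if $r-l\ge2$ and $F(l)>F(r)$.

**Algorithm 1**

```
1. evaluate every staircase F at 0 and at t
2. J = the open triples of the form (F, 0, t)
3. while J is not empty do begin                      // one round
4.   evaluate F at τ = ⌊(l+r)/2⌋ for all (F, l, r) in J   // one batch
5.   replace each (F, l, r) by those of (F, l, τ), (F, τ, r) that are open
6. end
```

▶ **Lemma 3.** *Algorithm 1 has $O(\log n)$ rounds. In one round, the triples of $F$ are at most as many as its drops, and their values $F(r)$ are distinct. At the end $F$ is determined, and it has been evaluated at the first time of each step.*

**Proof.** Each round halves the lengths, up to rounding, and $t\le n^2$. The intervals of $F$ in a round share only end points, and each contains a drop. If $r\le l'$ for two of them, then $F(r)\ge F(l')>F(r')$. An interval is discarded only if $F$ is constant on it or its length is one. ◀

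## 3 Evaluating a product of staircase matrices

Let $A$ be an $n\times b$ matrix and $B$ a $b\times n$ matrix of staircases with values in $\{0,\dots,L\}$. All parameters in this section are positive integers bounded by $n^{O(1)}$.

A *test* $(u,v,\tau,\gamma)$ has a target $\gamma\in\{0,\dots,2L\}$. The *slack* of an index $x$ in this test is
$$A[u,x](\tau)+B[x,v](\tau)-\gamma .$$
We are given $Q$ tests and want, for each, the number of indices of slack zero. We require the tests to be *monotone*: those of any one pair $(u,v)$ can be ordered so that $\tau$ never decreases and $\gamma$ never increases.

After the tests are fixed, choose a prime $p$ uniformly at random from $[P,2P]$, where $P$ is a parameter. An index is a *false hit* if its slack is a non-zero multiple of $p$. We count the slacks divisible by $p$ and subtract the false hits.

Algorithm 2 counts the false hits. For fixed $u,v,x$, let $(\tau_j,\gamma_j)$, $j=1,\dots,k$, be the ordered tests of $(u,v)$. Let $s_j$ be the slack of $x$ in test $j$, and put
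$$\phi_j=A[u,x](\tau_j)+B[x,v](\tau_j)+\gamma_j .$$
All three terms are non-increasing in $j$. Hence $\phi_j$ is non-increasing, lies in $[0,4L]$, and satisfies
$$|s_i-s_j|\le\phi_j-\phi_i\qquad(j\le i).\tag{1}$$
The numbers $s_j$ and $\phi_j$ are computed only when needed.

**Algorithm 2**

```
1. set the counter of every test to 0; if 2L < P then stop
2. for each pair (u, v) that has tests, and each index x do begin
3.   j = 1
4.   while j ≤ k do begin                              // a visit to j
5.     δ = distance from s_j to the nearest non-zero multiple of p
6.     j' = least index with φ_j' ≤ φ_j − max{1, δ}, or k+1 if there is none
7.     if δ = 0 then add 1 to the counters of tests j, ..., j'−1
8.     j = j'
9.   end
10. end
```

▶ **Lemma 4.** *Algorithm 2 counts the false hits of $Q$ monotone tests in $\tilde O(n^2bL/P+Q)$ expected time.*

**Proof.** Every slack has absolute value at most $2L$, so there is no false hit if $2L<P$. Assume $2L\ge P$.

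For $j\le i<j'$, inequality (1) gives $|s_i-s_j|<\max\{1,\delta\}$. If $\delta=0$, all these slacks equal $s_j$, and $x$ is a false hit in each of the tests. If $\delta\ge1$, it is a false hit in none. The counters are therefore correct.

Line 6 is a binary search. Line 7 makes two changes to an array of differences, whose prefix sums are taken at the end. Thus a visit takes $\tilde O(1)$ time.

We bound the number of visits for fixed $u,v,x$. A visit has *class* $g$ if $2^g\le\max\{1,\delta\}<2^{g+1}$. Since $\delta\le p$, only classes with $2^g\le2P$ occur. Fix $g$ and divide the tests into segments according to $\lfloor\phi_j/2^g\rfloor$. There are at most $4L/2^g+1$ segments, and they do not depend on $p$. A segment receives at most one visit of class $g$, because such a visit is followed by a fall of at least $2^g$ in $\phi$.

If a segment receives such a visit, then by (1) the slack in its first test is within $3\cdot2^g$ of a non-zero multiple of $p$. So $p$ divides one of $O(2^g)$ fixed non-zero integers of absolute value $n^{O(1)}$. Each has $O(\log n)$ prime divisors, while $[P,2P]$ contains $\Omega(P/\log n)$ primes. The event has probability $O(2^g\log^2n/P)$.

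The expected number of visits is thus
$$\sum_{2^g\le 2P}\Big(\frac{4L}{2^g}+1\Big)\,O\Big(\frac{2^g\log^2n}{P}\Big)=\tilde O(L/P+1)=\tilde O(L/P).$$
Summing over at most $n^2b$ choices of $u,v,x$ gives the bound. ◀

▶ **Lemma 5.** *If $b\le P^3\le\sqrt n$, the slacks divisible by $p$ can be counted for all $Q$ tests in $\hat O(n^2bL/P+n^2P+QP^2)$ time.*

**Proof.** The entries of $A$ and $B$ have at most $2nbL$ drops. Starting from time $0$, apply the drops one at a time in order of time, breaking ties arbitrarily. A test of time $\tau$ is answered when exactly the drops of time at most $\tau$ have been applied.

Put $q=P^2$ and cut the sequence into *epochs* of $nq$ drops, the last possibly shorter. There are at most $2bL/q+1$ epochs. Take a *snapshot* of every row of $A$ at the start of an epoch, and another after every $q$-th drop of that row within the epoch. Do the same for the columns of $B$. An epoch has at most $2n$ row snapshots and at most $2n$ column snapshots, and we know them in advance.

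Replace each snapshot value $a$ by the monomial $z^{a\bmod p}$, and multiply the matrix of row snapshots by the matrix of column snapshots. The resulting polynomials have degree below $2p$ and coefficients at most $b$. To compute them, evaluate at $2p$ points modulo an $O(\log n)$-bit prime larger than $2p$ and $b$, apply (M1) at each point, and use fast interpolation. Then reduce the exponents modulo $p$. This takes $\hat O(n^2P)$ time per epoch, and $\hat O(n^2bL/P+n^2P)$ in all.

For a test $(u,v,\tau,\gamma)$, take the latest snapshots of row $u$ and column $v$. The coefficient of $z^{\gamma\bmod p}$ in their product is the required count for the snapshot values. The current values differ from these at fewer than $2q$ indices, which we keep in lists. Correcting the count at those indices takes $O(q)$ time. ◀

▶ **Theorem 6.** *Let $A$ and $B$ be $n\times b$ and $b\times n$ matrices of staircases with values in $\{0,\dots,L\}\cup\{\infty\}$, where $b\le n$, and let $1\le P\le n^{1/6}$. Any $Q$ given values $(A\otimes B)[u,v](\tau)$ can be computed, with witnesses for the finite ones, in expected time*
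$$\hat O\big((n^2L+Q)\,b/P+n^2P+QP^2\big).$$

**Proof.** Replace $\infty$ by $2L+1$, and read a result above $2L$ as $\infty$. This changes the range only by a constant factor.

First suppose $b\le P^3$. Let $C=A\otimes B$. Recursively compute $C'=\lfloor A/2\rfloor\otimes\lfloor B/2\rfloor$ at the given points. The recursion ends after $O(\log n)$ levels, when all entries are zero. At each point, $C$ is one of $2C'$, $2C'+1$ and $2C'+2$, and it is the least of these targets for which some slack is zero. For each $e\in\{0,1,2\}$, the tests with targets $2C'+e$ are monotone, since the entries of $C'$ are staircases. Lemmas 4 and 5 answer them, with the range increased by one and a fresh prime in every call.

To find witnesses, use the monotone tests with target $C$. For $g=0,\dots,\lceil\log_2b\rceil$, form a set $X$ by taking each index independently with probability $2^{-g}$. Count the witnesses in $X$. For each bit position, also count the witnesses in $X$ that have this bit set. If $X$ contains exactly one witness, these counts spell out its index. For a point with $w$ witnesses and $w\le2^g<2w$, this happens with probability
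$$w2^{-g}(1-2^{-g})^{w-1}\ge\tfrac12(1-1/w)^{w-1}>\tfrac16 .$$
After an expected $O(\log n)$ repetitions, every point has a witness. The total time is $\hat O(n^2bL/P+n^2P+QP^2)$.

For general $b$, split the indices into $\lceil b/P^3\rceil$ groups of size at most $P^3$ and take the best result. The time is $\hat O\big(n^2bL/P+(b/P^3+1)(n^2P+QP^2)\big)$, which is within the stated bound. ◀

## 4 Staircases to and from hubs

In Sections 4 to 6 the costs lie in $\{0,\dots,c\}$. Put $h_0=1$ and $h_{i+1}=\lceil3h_i/2\rceil$, and let $I=O(\log n)$ be the least index with $h_I\ge n$. Order $V$ at random. For $i<I$, let $S_i$ consist of the first $\min\{n,\lceil14n\ln n/h_i\rceil\}$ vertices, called *hubs*. Thus $V=S_0\supseteq S_1\supseteq\cdots$ and $|S_i|h_i=\tilde O(n)$.

▶ **Lemma 7.** *With probability $1-O(n^{-3})$, the following holds for all $i,\tau,u,v$ with $h_i<\ell_\tau(u,v)\le h_{i+1}$. Some shortest path from $u$ to $v$ in $G_\tau$ is divided by a vertex of $S_i$ into two parts of at most $h_i$ edges each.*

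**Proof.** Fix a shortest path with $\ell=\ell_\tau(u,v)$ edges. It is simple. Any vertex at a position from $\ell-h_i$ to $h_i$ will do, and there are $2h_i-\ell+1\ge h_i/2$ of them. If $S_i\ne V$, it misses them all with probability at most $(1-h_i/(2n))^{|S_i|}\le n^{-7}$. There are $O(n^4)$ triples $(\tau,u,v)$. ◀

From now on we assume this event. It is the only possible source of error.

Algorithm 3 computes a $V\times S_i$ matrix $A_i$ and an $S_i\times V$ matrix $B_i$ for each $i<I$. We write $C_i=A_i\otimes B_i$. Only some entries of this $n\times n$ matrix are computed.

**Algorithm 3**

```
1. A_0[u,v](τ) = 0 if u = v, cost(u,v) if (u,v) is in G_τ, and ∞ otherwise
2. B_0 = A_0
3. for i = 0 to I−2 do begin
4.   recover C_i[u,v] for all pairs with u or v in S_{i+1}
                                         // Algorithm 1 and Theorem 6
5.   A_{i+1} = the columns of C_i indexed by S_{i+1}
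6.   B_{i+1} = the rows of C_i indexed by S_{i+1}
7.   in A_{i+1} and B_{i+1}, replace all values above c·h_{i+1} by ∞
8. end
```

Finite values of $A_i$ and $B_i$ are at most $ch_i$, and finite values of $C_i$ are at most $2ch_i$. Apply Theorem 6 with $L=ch_i$ and $b=|S_i|$. For any $1\le P\le n^{1/6}$, a batch of $Q$ evaluations of $C_i$ takes time
$$\hat O(cn^3/P+QP^2),\qquad\text{provided that }\ Q|S_i|=\tilde O(cn^3).\tag{2}$$

▶ **Lemma 8.** *Algorithm 3 takes $\hat O(cn^{17/6})$ time, and its output has size $\tilde O(cn^2)$. We have $C_i\ge dist$ for every $i$. Equality holds at $(u,v,\tau)$ if $h_i<\ell_\tau(u,v)\le h_{i+1}$, and also if $i=0$ and $\ell_\tau(u,v)\le1$. In particular, $dist=\min_{i<I}C_i$.*

**Proof.** We maintain two invariants.

(a) Every finite value of $A_i$ or $B_i$ at time $\tau$ is the cost of a walk in $G_\tau$ between the corresponding vertices.

(b) An entry of $A_i$ or $B_i$ equals the distance at time $\tau$ if its two vertices have $\ell_\tau\le h_i$.

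Both hold for $i=0$. Suppose they hold for $i$. Invariant (a) passes to $C_i$, so $C_i\ge dist$. If $h_i<\ell_\tau(u,v)\le h_{i+1}$, apply (b) to the two parts given by Lemma 7 to obtain equality. The case $i=0$ and $\ell_\tau(u,v)\le1$ follows from $S_0=V$.

Now let $x\in S_{i+1}\subseteq S_i$. If $\ell_\tau(u,x)\le h_i$, then $C_i[u,x](\tau)$ is exact, because $B_i[x,x]=0$. If $h_i<\ell_\tau(u,x)\le h_{i+1}$, it is exact by the previous paragraph. In both cases it is at most $ch_{i+1}$ and survives line 7. The argument for $B_{i+1}$ is symmetric, so the invariants hold for $i+1$.

Each entry of $C_i$ has at most $2ch_i+1$ drops. The entries in line 4 therefore have total size $O(n|S_i|ch_i)=\tilde O(cn^2)$. By Lemma 3, every batch has $Q=\tilde O(cn^2)$. Use (2) with $P=\lfloor n^{1/6}\rfloor$. ◀

## 5 A faster algorithm for APSP-AF

A product $C_i$ may have far more drops than $dist$, so we do not recover the products separately. We bisect $dist$ itself. Line 3 below keeps the batches small for the products that have many hubs.

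**Algorithm 4**

Run Algorithm 3. Then run Algorithm 1 on the staircases $dist[u,v]$ for $(u,v)\in W$. Their values at $0$ are $\infty$, and their values at $t$ are obtained by evaluating every $C_i$. In each round, evaluate the batch as follows.

```
1. P = ⌊min{n^{1/6}, (c·n³/|J|)^{1/3}}⌋
2. for i = 0 to I−1 do begin
3.   J_i = the triples (dist[u,v], l, r) in J with dist[u,v](r) ≤ 2c·h_i
4.   evaluate C_i[u,v] at the midpoints of the triples in J_i   // Theorem 6
5. end
6. for each triple return the least value found, or ∞ if there is none
```

▶ **Theorem 9.** *Let the costs lie in $\{0,\dots,c\}$ and let the capacities be arbitrary. For any $W$, Algorithm 4 finds all Pareto optimal df-pairs, with high probability, in $\hat O(c^{2/3}n^2K^{1/3}+cn^{17/6})$ expected time.*

**Proof.** Suppose a triple with midpoint $\tau$ is left out of $J_i$. Then
$$C_i[u,v](\tau)\ge dist[u,v](\tau)\ge dist[u,v](r)>2ch_i,$$
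so $C_i[u,v](\tau)=\infty$. By Lemma 8, line 6 returns the distance. Correctness now follows from Lemma 3.

The evaluations at $t$ have $Q\le n^2$. By (2) with $P=\lfloor n^{1/6}\rfloor$, they take $\hat O(cn^{17/6})$ time, as does Algorithm 3.

In a round, Lemma 3 gives $|J|\le K\le cn^3$, so $P\ge1$. It also shows that the triples of one pair have distinct values at their right ends. Hence $|J_i|\le n^2(2ch_i+1)$ and $|J_i||S_i|=\tilde O(cn^3)$. By (2), the round takes time
$$\hat O(cn^3/P+|J|P^2)=\hat O\big((cn^3)^{2/3}K^{1/3}+cn^{17/6}\big).$$
There are $O(\log n)$ rounds. ◀

We always have $K=O(tn^2)$. In terms of $t$ we can do better than substituting this bound.

▶ **Corollary 10.** *If the costs lie in $\{0,\dots,c\}$ and $t\le cn$, APSP-AF can be solved, with high probability, in $\hat O(\sqrt{ct}\,n^{5/2}+cn^{17/6})$ expected time.*

**Proof.** We change only the way line 4 is carried out. If $h_i<\sqrt n\ln n$, then $|J_i|=\tilde O(cn^{5/2})$, and (2) with $P=\lfloor n^{1/6}\rfloor$ gives $\hat O(cn^{17/6})$.

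Otherwise $S_i$ splits into $O(1)$ groups of size at most $\sqrt n$. Use these groups in the proof of Theorem 6. In place of Lemma 5, compute one product of monomial matrices for each time $\tau$, at total cost $\hat O(tn^2P)$. Lemma 4 holds for every $P$, and $|J_i|\le tn^2$. The batch therefore takes $\hat O(cn^3/P+tn^2P)$ time. Take $P=\lfloor\sqrt{cn/t}\rfloor$. ◀

## 6 An oracle for all flows

Example 1 shows that we cannot always list the *df*-pairs in subcubic time. The oracle lists them for paths with few edges and searches the hubs for the others. A stored mark tells the two cases apart, so that the search is made only when the path to be reported is long enough to pay for it.

▶ **Theorem 11.** *Let the costs lie in $\{0,\dots,c\}$ and let $1\le\lambda\le\sqrt n$. In $\hat O(cn^3/\lambda^{1/3})$ expected time we can build a structure of size $\tilde O(cn^3/\lambda)$ that returns the distance for any $u,v,f$ in $\tilde O(\lambda)$ time. With high probability all its answers are exact.*

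*If $\lambda=\sqrt n$ and the costs are positive, it also reports a shortest path in $O(\log n+k)$ time, where $k$ is the number of edges reported. If there is no path, it says so in $O(\log n)$ time.*

**Proof.** Run Algorithm 3. Put $H=\min\{n,(n/\lambda)\log_2n\}$ and $P=\lfloor\lambda^{1/3}\rfloor$, and let $j$ be the least index with $h_j\ge H$. Define
$$N=\min_{i<j}C_i,\qquad R=\min_{j\le i<I}C_i,$$
where an empty minimum is $\infty$. By Lemma 8, $dist=\min\{N,R\}$, and $N$ is exact whenever $\ell_\tau(u,v)\le H$.

*Construction.* For each $i<j$, recover all of $C_i$ by Algorithm 1. A batch has $Q=O(cn^2h_i)=\tilde O(cn^3/\lambda)$ and $Q|S_i|=\tilde O(cn^3)$. By (2), it takes $\hat O(cn^3/\lambda^{1/3})$ time. Merge the results to obtain $N$, which has $\tilde O(cn^3/\lambda)$ steps.

In every step of every $N[u,v]$, including a step of value $\infty$, *mark* the first time at which $R[u,v]<N[u,v]$, if there is one. Since $R[u,v]$ is non-increasing, a binary search finds this time. We run all these searches together in $O(\log n)$ batches. Each batch has $Q=\tilde O(cn^3/\lambda)$, and $|S_i|=\tilde O(\lambda)$ for $i\ge j$. Thus (2) again gives $\hat O(cn^3/\lambda^{1/3})$. We store $N$, the marks, and all $A_i$ and $B_i$.

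*Distances.* Given $u,v,f$, find $\tau$ and the step of $N[u,v]$ containing it in $O(\log n)$ time. If this step has no mark at or before $\tau$, its value is the distance. This case includes all unreachable pairs. Otherwise the distance is $R[u,v](\tau)<N[u,v](\tau)$, and so $\ell_\tau(u,v)>H$. We compute it, with a witness, by trying all $x\in S_i$ for $i\ge j$. This takes $O(\log n\cdot\sum_{i\ge j}|S_i|)=\tilde O(\lambda)$ time.

For $\lambda=\sqrt n$ we have $\sum_{i\ge j}|S_i|=O(\sqrt n)$. The search then takes $O(\sqrt n\log n)=O(H)$ time, which is $O(\ell_\tau(u,v))$.

*Paths.* Give each stored finite step a *record*. A record is empty, is a single edge, or consists of pointers to two non-empty records. Diagonal entries get the empty record, and the other finite steps of $A_0$ and $B_0$ get their edge.

Consider a finite step of $C_i[u,v]$, $u\ne v$, that starts at $\tau$. By Lemma 3 we have evaluated it at $\tau$, so we have a witness $x$. Join the records of the steps of $A_i[u,x]$ and $B_i[x,v]$ that contain $\tau$. If one of them is empty, reuse the other. Steps of $A_{i+1}$, $B_{i+1}$ and $N$ inherit these records.

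By induction, a record describes a walk whose cost is the value of the step and whose edges exist throughout the step. Expanding a record produces a full binary tree with the edges as leaves, so it takes constant time per edge. A query expands one or two records. With positive costs, a shortest walk is a path, and it has $k\ge\ell_\tau(u,v)$ edges. The total time is $O(\log n+k)$. ◀

## 7 Real costs

Now let the costs be non-negative reals and let $m\ge n$, so that $K\le mn^2$. Put $\rho=\min\{n,mn^2/K\}$, and take $\varepsilon$ from (M2). In a min-plus product, $\infty$ is represented by a sufficiently large number.

▶ **Lemma 12.** *APSP-AF can be solved in $\tilde O(Kn^{1-\varepsilon/2})$ expected time.*

**Proof.** Run Algorithm 1 on all the staircases $dist[u,v]$. Their values at $t$ come from repeated squaring with (M2). The intervals of a round belong to one level of a fixed binary subdivision of $[0,t]$. Let $M$ be the set of midpoints of the intervals of length at least two on that level.

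For $\tau\in M$ with interval $[l,r]$, define a matrix $X(\tau)$. If the pair $(u,v)$ is not open on $[l,r]$, its distance at $\tau$ is already known, and we let $X[u,v](\tau)$ be that distance. If it is open, let $X[u,v](\tau)$ be the smaller of $dist[u,v](l)$ and the cost of the edge $(u,v)$ in $G_\tau$, taken as $\infty$ if the edge is absent.

Now replace all open values by the corresponding values of $X\otimes X$, and do this $\lceil\log_2n\rceil$ times. After $k$ replacements, all pairs with $\ell_\tau\le2^k$ are exact. At the end we therefore have the distances needed for the round.

The diagonal is zero, so values never rise. Throughout the process,
$$dist[u,v](\tau)\le X[u,v](\tau)\le dist[u,v](l).$$
Hence $X[u,v]$ is non-increasing on $M$. Moreover, $X$ differs from $dist$ in at most $K$ positions, so it has at most $3K$ drops in all. Their lists are formed in $\tilde O(K)$ time from the values known so far.

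Each replacement thus asks for at most $K$ values of a product whose factors have $O(K)$ drops. Use the epochs and snapshots of Lemma 5 with $q=\lceil n^{1-\varepsilon/2}\rceil$, and compute the min-plus product of the snapshots by (M2). Since entries only fall, a required value is the minimum of the snapshot result and the current sums at the fewer than $2q$ changed indices. The time is
$$\tilde O\big((K/(nq)+1)\,n^{3-\varepsilon}+Kq\big)=\tilde O(Kn^{1-\varepsilon/2}),$$
because $K\ge n(n-1)$. There are $O(\log^2n)$ replacements in all. ◀

▶ **Lemma 13.** *For any $W$, all Pareto optimal df-pairs can be found in $\tilde O(mn^2/\rho^{\varepsilon/2})$ expected time.*

**Proof.** Insert the edges in order of decreasing capacity, in blocks of $\beta\le n^{1/(1+\varepsilon)}$ edges. Between blocks, keep the full distance matrix $D$.

Within a block, maintain only the distances to and from the end points of its edges. When $(x,y)$ is inserted, a distance $d(u,v)$ becomes $\min\{d(u,v),\,d(u,x)+cost(x,y)+d(y,v)\}$. The maintained distances suffice for this update, which takes $O(n\beta)$ time.

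Just before the $k$-th edge $(x,y)$ of the block is inserted, record $Y[u,k]=d(u,x)+cost(x,y)$ and $Z[k,v]=d(y,v)$ for all $u$ and $v$. After $k$ insertions, the distance from $u$ to $v$ is
$$\min\big\{D[u,v],\ \min_{i\le k}(Y[u,i]+Z[i,v])\big\}.\tag{3}$$
One min-plus product of $Y$ and $Z$ therefore gives the next $D$. Cutting it into square products and applying (M2) takes $O(n^2\beta^{1-\varepsilon})$ time. This also covers the $O(n\beta^2)$ time for the insertions.

Consider a pair in $W$ whose distance changed during the block. If the block has only one capacity, note the new distance for that capacity, overwriting any earlier one. Otherwise call the block *mixed*, and scan (3) for all $k$ in $O(\beta)$ time, noting the changes in the same way. The pair has a Pareto optimal *df*-pair whose flow is a capacity of this block, and we charge the scan to it. Each capacity occurs in at most two mixed blocks, so there are at most $2K$ scans.

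The total time is $\tilde O(mn^2/\beta^\varepsilon+K\beta)$. For the largest power of two $\beta\le\rho^{1/(1+\varepsilon)}$, this is $\tilde O(mn^2/\rho^{\varepsilon/(1+\varepsilon)})$, which is within the stated bound. Since $K$ is not known, we interleave the runs for all admissible powers of two and stop when one finishes. ◀

▶ **Theorem 14.** *For non-negative real costs and $m\ge n$, APSP-AF can be solved in $\tilde O(K\rho^{1-\varepsilon/2})$ expected time, where $\rho=\min\{n,mn^2/K\}$.*

**Proof.** Interleave the two algorithms. Lemma 12 gives the bound if $\rho=n$, and Lemma 13 gives it if $\rho=mn^2/K$. ◀

**Note.** For a single source we have $K\le mn$, so Lemma 13 takes $\tilde O(mn^{2-\varepsilon/2})$ time. The subquartic bound asked for in [13] thus follows from (M2) as a by-product. The quartic lower bound for incremental shortest paths in [10] rests on the minimum-weight 4-clique hypothesis, which is now known to be false [1, 3].

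## 8 Concluding remarks

For constant integer costs, APSP-AF can be solved in truly subcubic time whenever its output has truly subcubic size. An exact oracle can be built in truly subcubic time whatever the output size. Already for $t=1$ the problem contains Boolean matrix multiplication, so any result like Theorem 9 must give a subcubic algorithm for that product.

The truly subcubic character of these results does not depend on the recent bound (M1). If it is replaced by an older bound for $b\le n^\alpha$ with $0<\alpha<1/2$, we restrict $P$ to at most $n^{\alpha/3}$. The term $cn^{17/6}$ in Theorem 9 and in the path-reporting oracle then becomes $cn^{3-\alpha/3}$.

We do not know whether the exponents are optimal. In particular, it is open whether time $\tilde O(K+cn^{3-\delta})$ is possible for some $\delta>0$. It is also open whether subcubic preprocessing allows polylogarithmic time for every distance query. Finally, our bounds for integer costs do not improve on sparse graphs, where label setting can still be faster.

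## References

1. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
2. G. Ausiello, G. F. Italiano, A. Marchetti-Spaccamela, and U. Nanni. Incremental algorithms for minimal length paths. *Journal of Algorithms* 12(4), 615–638, 1991.
3. K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
4. S. Chi, R. Duan, T. Xie, and T. Zhang. Faster min-plus product for monotone instances. *STOC*, 2022.
5. R. Duan and S. Pettie. Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths. *SODA*, 384–391, 2009.
6. R. Duan and H. Ren. Approximating all-pair bounded-leg shortest path and APSP-AF in truly-subcubic time. *ICALP*, 2018.
7. A. Górkiewicz and A. Karczmarz. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348, 2025.
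8. C. Jin, J. Park, B. Saha, and Y. Xu. Deterministic monotone min-plus product and convolution. arXiv:2605.07150, 2026.
9. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
10. B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651, 2024.
11. R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *JCSS* 51(3), 400–403, 1995.
12. T.-W. Shinn and T. Takaoka. Combining all pairs shortest paths and all pairs bottleneck paths problems. *LATIN*, 226–237, 2014.
13. T. Takaoka. Single source shortest paths for all flows with integer costs. *ATMOS*, 56–67, 2015.
14. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
15. R. Yuster and U. Zwick. Answering distance queries in directed graphs using fast matrix multiplication. *FOCS*, 2005.
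16. U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *Journal of the ACM* 49(3), 289–317, 2002.
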